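# A LONG-MEMORY ALGORITHM FOR MONOTONE COMPLEMENTARITY PROBLEMS AND EQUATIONS USING SIGNED INTEGER LABELS OR INEXACT VECTOR LABELS

Claude

*Autonomous unpublished manuscript*

We study how coarse the labels may be if a monotone Lipschitz problem is to be solved without work exponential in the dimension. One recursion, which remembers earlier steps with slowly decaying weights, gives two results. The first concerns the complementarity problem on a product of $N$ unit simplices with $m$ coordinates in all. A label names one signed complementarity violation that is at least a fixed fraction of the largest. For normalized data, $m^{O(\log^2(2N/\varepsilon))}$ such labels yield an $\varepsilon$-solution. The second concerns equations in Euclidean space with a zero at bounded distance. A label is the function value up to an adversarial relative error $\alpha\in(0,1)$. In the worst case over all dimensions, the number of labels needed for residual $\varepsilon$ is $\varepsilon^{-\pi/(2\arccos\alpha)+o(1)}$. The lower bound holds for all algorithms, including randomized ones.

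**1. Introduction.** Let $S=S^{n_1}\times\cdots\times S^{n_N}$ be a product of unit simplices, with $m=\sum_j(n_j+1)\ge2$ coordinates indexed by pairs $(j,h)$. A *datum* is a continuous map $z:S\to R^m$ with $x_j'z_j(x)=0$ for all $x$ and $j$. The nonlinear complementarity problem (NLCP) asks for a point $x\in S$ with $z(x)\le0$. We call $x$ an *$\varepsilon$-solution* if no component of $z(x)$ exceeds $\varepsilon$. With the sign convention of excess demand functions, a map $z$ is *monotone* if

$$(x-y)'(z(x)-z(y))\le0\qquad\text{for all }x,y.$$

The Euclidean norm is written $|\cdot|$.

Van der Laan, Talman and Van der Heyden [11] solve the NLCP from two kinds of information. An *integer label* names a largest component of $z(x)$. A *vector label* is essentially $z(x)$ itself. They compare the two by counting function evaluations, and on their convex test problems they find little difference. This raises the question of what is lost when exact values are replaced by coarse labels.

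Without structure, even exact values require work exponential in the dimension [9]. For monotone $L$-Lipschitz equations with a zero within distance $R$, about $LR/\varepsilon$ exact values give residual $\varepsilon$ in any dimension; see [20]. The methods behind such bounds rely on cancellations between accurate values of $z$, which coarse labels do not provide.

The classical method for monotone problems that needs only integer labels is fictitious play. Robinson's proof [16] gives a bound exponential in the number of strategies, and there is no polynomial rate with an exponent independent of the dimension [5, 1]. Hough [10] proves convergence for continuously differentiable monotone maps and leaves the rate on polytopes open. Goldberg and Marmolejo-Cossío [6] use best responses to solve bimatrix games in which one player has few strategies. One-bit oracles have also been studied when the algorithm chooses which bit it receives [3]. A labelling offers no such choice.

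For inexact vector labels, the guarantees known to us under deterministic errors require a relative error that tends to zero as the conditioning deteriorates; see [18]. The hybrid proximal method of Solodov and Svaiter [17] tolerates a constant relative error in its subproblems, but its correction step uses a true value of the operator or of its enlargement.

This paper gives one method for both kinds of labels. With integer labels that carry a sign, in the manner of Reiser [15], it solves the monotone Lipschitz NLCP with quasi-polynomially many labels. The label need only identify a violation within a constant factor of the largest. With vector labels of any fixed relative error $\alpha<1$, it solves monotone Lipschitz equations with polynomially many labels, independently of the dimension. Its exponent can be taken arbitrarily close to $\pi/(2\arccos\alpha)$, and no algorithm working in all dimensions has a smaller one. For example, the optimal exponent is $3/2$ at $\alpha=1/2$ and $2$ at $\alpha=1/\sqrt2$.

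The idea can be seen when $z$ is a rotation of the plane. A relative error $\alpha$ can turn the field outwards by the angle $\arcsin\alpha$. Adding up the labels introduces a phase lag of $\pi/2$, and the iterates spiral away. A fractional sum of order $\beta$ has a phase lag of only $\beta\pi/2$, so there is room for the error when $\beta\pi/2+\arcsin\alpha<\pi/2$.

Several ingredients are classical. The linear stability criterion just described is Matignon's [14]. Our weights are damped Grünwald–Letnikov weights [13]. We pass to nonlinear maps with a symmetric multiplier of the Zames–Falb type [21]; such multipliers were brought into the analysis of algorithms in [12]. The lower bound uses the angle between past and future of Helson and Szegő [8], and the random rotation technique as in [19].

The results are stated in §2. In §3 we introduce the recursion and prove the inequality on which it rests. Integer labels are treated in §4 and vector labels in §5. The lower bound is proved in §6. Applications and limitations are in §7.

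**2. Theoretical results.** An algorithm learns about $z$ only by asking for the labels of points of its choice. We count labels and assume exact real arithmetic.

2.1. DEFINITION. A datum is *normalized* if $\|z(x)\|_\infty\le1$ and $\|z(x)-z(y)\|_\infty\le\|x-y\|_1$ on $S$. A triple $(j,h,\sigma)$ is *admissible* at $x$ if $\sigma=1$, or if $\sigma=-1$ and $x_{jh}>0$. Its *violation* is $\sigma z_{jh}(x)$. The largest violation at $x$ is denoted $\rho(x)$.

Every Lipschitz datum can be normalized by scaling. We have $\rho(x)\ge0$, with equality exactly at the solutions.

2.2. DEFINITION. Let $0<\theta\le1$. A *signed $\theta$-labelling* assigns to each $x\in S$ an admissible triple whose violation is at least $\theta\rho(x)$.

The choice among these triples is arbitrary and need have no regularity.

2.3. THEOREM. *There is an absolute constant $C$ with the following property. Let $0<\theta,\varepsilon\le1$. For every normalized monotone datum on $S$ and every signed $\theta$-labelling, the deterministic algorithm of §4 returns an $\varepsilon$-solution after at most*

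$$m^{\,C\theta^{-1}\log^2(2N/(\theta\varepsilon))}$$

*labels.*

For vector labels we first consider equations. Let $Z(L,R)$ be the class of monotone maps $z:R^m\to R^m$, with $m$ arbitrary, that are $L$-Lipschitz in the Euclidean norm and have a zero within distance $R$ of the origin.

2.4. DEFINITION. Let $0<\alpha<1$. An *$\alpha$-labelling* of $z$ is any map $l$ with $|l(x)-z(x)|\le\alpha|z(x)|$ for all $x$.

Such labels can be very coarse. Suppose that each component of $z(x)$ is reported with the correct sign and within a factor $K>1$. After multiplication by $2/(K+K^{-1})$, this is an $\alpha$-labelling with $\alpha=(K^2-1)/(K^2+1)$.

2.5. THEOREM. *Let $0<\alpha,\beta<1$ and $\cos(\beta\pi/2)>\alpha$. Let $0<\varepsilon\le LR$. For every $z\in Z(L,R)$ and every $\alpha$-labelling, the deterministic algorithm of §5 returns a point with $|z(x)|\le\varepsilon$ after at most*

$$C\,(LR/\varepsilon)^{1/\beta}\log(2LR/\varepsilon)$$

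*labels, where $C$ depends only on $\alpha$ and $\beta$.*

2.6. THEOREM. *Let $0<\alpha,\beta<1$ and $\cos(\beta\pi/2)<\alpha$. There are $c,C>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $T\ge1$ be an integer and $m\ge CT^5$. For every randomized algorithm using fewer than $T$ labels, there are an affine map $z\in Z(L,R)$ on $R^m$ and an $\alpha$-labelling for which the output $x$ satisfies*

$$|z(x)|\ge cLR\,T^{-\beta}$$

*with probability at least $2/3$.*

2.7. COROLLARY. *Fix $0<\alpha<1$. As $LR/\varepsilon\to\infty$, the least number of $\alpha$-labels that guarantees residual $\varepsilon$ on $Z(L,R)$ in every dimension is*

$$(LR/\varepsilon)^{\pi/(2\arccos\alpha)+o(1)}.$$

*This holds for deterministic algorithms, and for randomized algorithms with success probability $1/2$.*

PROOF. Let $\beta$ tend to $(2/\pi)\arccos\alpha$, from below in Theorem 2.5 and from above in Theorem 2.6. ∎

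The upper bound carries over to the NLCP through its usual fixed point form. Let $P$ be the Euclidean projection onto $S$, and put

$$g(x)=\lambda^{-1}\big(P(x+\lambda z(Px))-x\big),\qquad x\in R^m.$$

2.8. COROLLARY. *Let $z$ be a monotone datum that is $L$-Lipschitz in the Euclidean norm, with a solution within distance $R$ of a given point. Let $0<\alpha,\beta<1$ and $\lambda>0$ satisfy $\alpha+2\lambda L<\cos(\beta\pi/2)$. For $\varepsilon\le LR$, an $\varepsilon$-solution can be found from $C(LR/\varepsilon)^{1/\beta}\log(2LR/\varepsilon)$ values of any $\alpha$-labelling of $g$. Here $C$ depends only on $\alpha$, $\beta$ and $\lambda L$.*

PROOF. Since $\lambda L<1$, the equation $y=P(x+\lambda z(y))$ has a unique solution $y(x)$. Put $\bar z(x)=(y(x)-x)/\lambda$. The projection inequality and monotonicity give

$$(y(x)-y(\tilde x))'(x-\tilde x)\ge|y(x)-y(\tilde x)|^2.$$

Hence $(x-\tilde x)'(\bar z(x)-\bar z(\tilde x))\le-\lambda|\bar z(x)-\bar z(\tilde x)|^2$. So $\bar z$ is monotone and $\lambda^{-1}$-Lipschitz, and it vanishes at the solutions of the NLCP. Moreover,

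$$|g(x)-\bar z(x)|\le L|Px-y(x)|\le L|x-y(x)|=\lambda L|\bar z(x)|.$$

An $\alpha$-labelling of $g$ is therefore an $(\alpha+2\lambda L)$-labelling of $\bar z$. Theorem 2.5 yields $x$ with $|\bar z(x)|\le\varepsilon/3$.

Write $y=y(x)$. For $v\in S$ the projection inequality gives $z(y)'(v-y)\le\bar z(x)'(v-y)$. Let $v$ be $y$ with one block replaced by a unit vector. This shows that no component of $z(y)$ exceeds $\sqrt2\,\varepsilon/3$. Since $|z(Px)-z(y)|\le\varepsilon/3$, the point $Px$ is an $\varepsilon$-solution. ∎

**3. The long-memory recursion.** Fix $0<\beta<1$ and $\tau\ge1$, and let $r=e^{-1/\tau}$. Write

$$(1-\zeta)^\beta=1-\sum_{k\ge1}c_k\zeta^k.$$

The numbers $c_k$ are positive and sum to one. Given a starting point $v$ and a step size $\gamma>0$, both algorithms compute, for $t=0,1,\dots$,

$$x^t=a_tv+\sum_{k=1}^tc_kr^ky^{t-k},\qquad y^t=x^t+\gamma d^t,\tag{3.1}$$

where $a_t=1-\sum_{k=1}^tc_kr^k$. The direction $d^t$ comes from labels at or near $x^t$. Thus $x^t$ is a convex combination of $v$ and the earlier points $y^s$, and

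$$0<a_t=(1-r)^\beta+\sum_{k>t}c_kr^k\le\tau^{-\beta}+r^{t+1}.\tag{3.2}$$

For the analysis we use sequences $u=(u^t)$ of vectors indexed by all integers, with pairing $\langle u,w\rangle=\sum_t(u^t)'w^t$. Convolution with a scalar kernel $(\mu_k)$ has the *symbol* $\sum_k\mu_ke^{ik\omega}$. Let $A$, $M$ and $U$ be the convolutions with symbols

$$(1-re^{i\omega})^\beta,\qquad|1-re^{i\omega}|^\beta,\qquad\exp\big(-i\beta\arg(1-re^{i\omega})\big).$$

Their kernels are real and summable. We have $M=UA$ and $(Au)^t=u^t-\sum_{k\ge1}c_kr^ku^{t-k}$. Since $|\arg(1-re^{i\omega})|<\pi/2$, Parseval's identity gives

$$\|Uu\|_2=\|u\|_2,\qquad\langle Uu,u\rangle\ge\cos(\beta\pi/2)\|u\|_2^2,\qquad\|Au\|_2\ge(1-r)^\beta\|u\|_2.\tag{3.3}$$

Expanding the logarithm of $1-re^{i\omega}$ also shows that

$$U=\exp(\beta H_r),\tag{3.4}$$

where $H_r$ has the kernel $r^{|k|}/(2k)$ for $k\ne0$, and $0$ for $k=0$.

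Let $x^*$ be any point. If $u^s=0$ for $s<0$ and $u^s=y^s-x^*$ for $0\le s\le t$, then (3.1) reads

$$(Au)^t=\gamma d^t+a_t(v-x^*).\tag{3.5}$$

3.1. LEMMA. *Let $u$ and $w$ be bounded sequences such that $(u^t)'w^t\le0$ and $(u^t-u^s)'(w^t-w^s)\le0$ for all $s,t$. Suppose that either*

(i) *$h_t=1$ for all $t$, and $u,w$ have finite support; or*

(ii) *$h_t=e^{-\nu|t-T|}$ for some $T$ and some $0<\nu<1/\tau$.*

*Then $\langle UA(hu),hw\rangle\le0$, where $hu$ is the sequence $(h_tu^t)$.*

PROOF. Let $(\mu_k)$ be the kernel of $M$. Its symbol equals $(1+r^2)^{\beta/2}(1-q\cos\omega)^{\beta/2}$ with $q=2r/(1+r^2)<1$. In the binomial expansion all coefficients after the first are negative, and every power of $\cos\omega$ has nonnegative Fourier coefficients. Hence $\mu_k=\mu_{-k}\le0$ for $k\ne0$.

For real $\zeta\in(r,1/r)$ we have

$$\sum_k\mu_k\zeta^k=\big((1-r\zeta)(1-r/\zeta)\big)^{\beta/2}>0.$$

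So $M$ maps the constant sequence $1$, and both sequences $e^{\pm\nu(t-T)}$, to positive sequences. In case (ii), $h$ lies below both exponentials and at each $t$ equals one of them. As $\mu_k\le0$ for $k\ne0$, we get $Mh\ge0$ in both cases. By symmetry of the kernel,

$$\langle M(hu),hw\rangle=\sum_th_t(Mh)_t\,(u^t)'w^t+\frac12\sum_{t\ne s}(-\mu_{t-s})h_th_s\,(u^t-u^s)'(w^t-w^s).$$

The sums converge absolutely, and every term is nonpositive. ∎

**4. An algorithm for signed integer labellings on $S$.** Let $e(j,h)$ be the unit vector of coordinate $(j,h)$. Let $x^{(j)}$ agree with $x$ in block $j$ and vanish elsewhere. To the label $(j,h,\sigma)$ at $x$ we attach the direction

$$f=\sigma\big(e(j,h)-x^{(j)}\big).$$

Then $\|f\|_1\le2$ and $f'z(x)=\sigma z_{jh}(x)$. The parameters $\beta$, $\tau$, $\gamma<1$ and $T$ are specified in the proof of Theorem 2.3.

*Step 0 [Initialization].* Choose any $v\in S$ and set $t=0$.

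*Step 1 [Memory].* Compute $x^t$ from (3.1). Set $x=x^t$ and $B=\gamma$.

*Step 2 [Movement].* Set $\hat x^t=x$. Obtain the label of $x$, with direction $f$. Let $s$ be the largest number in $[0,B]$ with $x+sf\in S$. Replace $x$ by $x+sf$ and $B$ by $B-s$. If $B>0$, repeat Step 2.

*Step 3 [Update].* Set $y^t=x$ and increase $t$ by one. If $t<T$, go to Step 1. Otherwise return $\bar x=T^{-1}\sum_{t<T}\hat x^t$.

This is an instance of (3.1) with $d^t=(y^t-x^t)/\gamma$. The point $\hat x^t$ is the last one labelled in round $t$. Put $\rho_t=\rho(\hat x^t)$, and define $w^t$ by

$$w^t_{jh}=\begin{cases}z_{jh}(y^t)&\text{if }y^t_{jh}>0,\\ \max\{z_{jh}(y^t),-\rho_t\}&\text{if }y^t_{jh}=0.\end{cases}$$

4.1. LEMMA. *For a normalized datum and a signed $\theta$-labelling, each round uses at most $m$ labels, and*

$$\|d^t\|_1\le2,\qquad\|w^t\|_\infty\le\min\{1,\rho_t+2\gamma\},\qquad(d^t)'w^t\ge\theta\rho_t-6\gamma.$$

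PROOF. We omit $t$. A move with $\sigma=1$ exhausts $B$. A move with $\sigma=-1$ does not enlarge the support of $x$, and it shrinks the support unless it exhausts $B$. This bounds the number of labels. It also shows that the support of $\hat x$ is contained in that of every point $x$ labelled in the round. All points of the round are within $\ell_1$-distance $2\gamma$ of one another. Hence $\rho(x)\ge\rho(\hat x)-2\gamma$ for each such $x$.

Write $\rho=\rho(\hat x)$. No component of $w$ exceeds $\rho+2\gamma$. If $y_{jh}>0$, then either $\hat x_{jh}>0$ or the last label was $(j,h,1)$. In both cases $z_{jh}(\hat x)\ge-\rho$, so $w_{jh}\ge-\rho-2\gamma$. If $y_{jh}=0$, then $w_{jh}\ge-\rho$ by definition. The bound $\|w\|_\infty\le1$ is clear.

The vector $d$ is a convex combination of the directions $f$ used in the round. It remains to show that $f'w\ge\theta\rho-6\gamma$ for each of them. Suppose that $x$ has the label $(j,h,-1)$. Then

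$$z_{jh}(y)\le-\theta\rho(x)+2\gamma\le-\theta\rho+4\gamma,$$

and so $w_{jh}\le-\theta\rho+4\gamma$. Also $x_j'w_j\ge x_j'z_j(y)\ge-2\gamma$. Together these give the claim.

Suppose instead that the label is $(j,h,1)$. Then $x=\hat x$, and the support of $x$ is contained in that of $y$. So $x_j'w_j=x_j'z_j(y)\le2\gamma$, while $w_{jh}\ge\theta\rho-2\gamma$. ∎

We also need $U$ to be close to the identity when vectors are measured in $\ell_1$. Write $\|u\|_{p,q}=(\sum_t\|u^t\|_q^p)^{1/p}$ and $p'=p/(p-1)$. The next lemma is an instance of the theorem of Benedek, Calderón and Panzone [4]. We include the argument to keep track of the constant.

4.2. LEMMA. *There is an absolute constant $C_0\ge1$ such that, for $p\ge3$ and $0<r<1$,*

$$\|H_ru\|_{p,1}\le C_0\,p\log(2m)\,\|u\|_{p,1}.$$

PROOF. We use complex scalars. Let $H$ have the kernel $1/(2k)$, $k\ne0$. The numbers $r^{|k|}$ are the Fourier coefficients of a probability measure, the Poisson kernel. So $H_r$ is an average of operators obtained from $H$ by conjugating with modulations, and it suffices to bound $H$.

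Let $q=2+\log m$. On vectors with $m$ components, $\|\cdot\|_q$ and $\|\cdot\|_\infty$ agree within a factor $e$. By duality it suffices to bound $H$ by a constant times $pq$ in the norm $\|\cdot\|_{p',q}$.

On scalar sequences, $H$ has $\ell_q$-norm $(\pi/2)\cot(\pi/(2q))\le q$. This is M. Riesz's theorem, with the constant from [2]. Summing over components gives $\|Hu\|_{q,q}\le q\|u\|_{q,q}$.

Let $\|u\|_{1,q}=1$ and $\lambda>0$. Take the maximal dyadic intervals of integers on which the mean of $\|u^t\|_q$ exceeds $\lambda/(4q)$. Their total length is at most $4q/\lambda$. Obtain $\bar u$ by replacing $u$ with its mean on each of them. Then $\|\bar u^t\|_q\le\lambda/(2q)$ and $\|\bar u\|_{1,q}\le1$. Therefore

$$\#\{t:\|(H\bar u)^t\|_q>\lambda/2\}\le(2q/\lambda)^q(\lambda/2q)^{q-1}=2q/\lambda.$$

The sequence $u-\bar u$ has mean zero on each selected interval $I$. For $k,\tilde k\in I$, the sum of $|1/(t-k)-1/(t-\tilde k)|$ over $t$ outside the tripled interval $3I$ is bounded by an absolute constant. Hence so is the sum of $\|(H(u-\bar u))^t\|_q$ over $t$ outside all tripled intervals. Altogether,

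$$\#\{t:\|(Hu)^t\|_q>\lambda\}\le C_1q/\lambda$$

for an absolute constant $C_1\ge1$.

Now apply Marcinkiewicz interpolation between $1$ and $q$ [7, Theorem 1.3.2], whose proof is unchanged for vector-valued sequences. It bounds the norm at the exponent $p'$ by

$$2\Big(\frac{p'}{p'-1}+\frac{p'}{q-p'}\Big)^{1/p'}C_1q\le4C_1pq,$$

because $p'\le3/2$ and $q\ge2$. ∎

PROOF OF THEOREM 2.3. Choose

$$\delta=\frac{\varepsilon^2}{16N},\qquad\gamma=\frac{\theta\delta}{12},\qquad p=3+\log\frac1\delta,$$

$$\beta=\frac{\theta}{96\,C_0\,p\log(2m)},\qquad\tau=\Big(\frac{288N}{\theta\gamma}\Big)^{1/\beta},\qquad T=\lceil\tau^2\rceil.$$

The algorithm uses at most $mT$ labels, which is within the stated bound. By (3.4) and Lemma 4.2, the operator $U-I$ has norm at most $e^{\theta/96}-1\le\theta/48$ with respect to $\|\cdot\|_{p,1}$. In particular, $U$ has norm at most $2$.

We first show that the mean $\bar\rho$ of $\rho_0,\dots,\rho_{T-1}$ is at most $\delta$. Let $x^*$ solve the NLCP [11, Corollary 2.5]. Put $u^t=y^t-x^*$ for $0\le t<T$, and put $u^t=w^t=d^t=0$ for all other $t$.

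Consider the pairs $(y,z(y)+\xi)$ with $y\in S$, $\xi\ge0$ and $\xi'y=0$. They form a monotone relation, since $(y-\tilde y)'(\xi-\tilde\xi)=-y'\tilde\xi-\tilde y'\xi\le0$. This relation contains each pair $(y^t,w^t)$ with $0\le t<T$, and also $(x^*,0)$. Lemma 3.1(i) therefore gives $\langle UAu,w\rangle\le0$.

Write $Au=\gamma d+b$. The $\ell_1$-diameter of $S$ is at most $2N$. By (3.2) and (3.5), $\|b^t\|_1\le2N(\tau^{-\beta}+r^{t+1})$ for $0\le t<T$. For $t\ge T$ we have $\|b^t\|_1\le2Nr^{t-T+1}$, and $b^t=0$ for $t<0$. Since $\sum_{k\ge1}r^k\le\tau$, $T\ge\tau^2$ and $\beta\le1/p$,

$$\|b\|_{p,1}\le2N\big(\tau^{-\beta}T^{1/p}+2\tau^{1/p}\big)\le6N\tau^{-\beta}T^{1/p}=\frac{\theta\gamma}{48}T^{1/p}.$$

Also $\|d\|_{p,1}\le2T^{1/p}$. Hölder's inequality now gives

$$\langle d,w\rangle\le-\big\langle(U-I)d+\gamma^{-1}Ub,\;w\big\rangle\le\frac\theta{12}\,T^{1/p}\,\|w\|_{p',\infty}.\tag{4.1}$$

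Suppose that $\bar\rho>\delta$. By Lemma 4.1, the left side of (4.1) is at least $\theta T\bar\rho/2$, and

$$\sum_t\|w^t\|_\infty^{p'}\le\sum_t\|w^t\|_\infty\le2T\bar\rho.$$

Since $\bar\rho^{-1/p}\le e$, the right side of (4.1) is at most $(e/6)\,\theta T\bar\rho$. This is a contradiction, so $\bar\rho\le\delta$.

For every $y\in S$, monotonicity gives

$$z(y)'(y-\hat x^t)\le z(\hat x^t)'(y-\hat x^t)=z(\hat x^t)'y\le N\rho_t.$$

Averaging, we get $z(y)'(y-\bar x)\le N\delta$. Take $y=\bar x+sf$ with $f=e(j,h)-\bar x^{(j)}$ and $s=\varepsilon/8$. Then $z(y)'f\ge z_{jh}(\bar x)-4s$, and so

$$z_{jh}(\bar x)\le N\delta/s+4s=\varepsilon.\qquad∎$$

**5. Vector labelling.** Under the assumptions of Theorem 2.5, choose

$$\eta=\frac{\cos(\beta\pi/2)-\alpha}4,\qquad\gamma=\frac\eta L,\qquad\tau=\Big(\frac{22LR}{\eta^2\varepsilon}\Big)^{1/\beta},\qquad T=\Big\lceil\frac{\tau\log\tau}\eta\Big\rceil.$$

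The algorithm runs (3.1) for $t=0,\dots,T$, with $v=0$ and

$$d^t=l(x^t)/(1-\alpha^2).$$

It returns a point $x^t$ for which $|d^t|$ is smallest.

PROOF OF THEOREM 2.5. The number $T+1$ of labels is within the stated bound. Square the inequality $|l-z|\le\alpha|z|$ and divide by $1-\alpha^2$. This gives

$$|d^t-z(x^t)|\le\alpha|d^t|.\tag{5.1}$$

Let $x^*$ be a zero of $z$ with $|x^*|\le R$. For the analysis only, continue (3.1) beyond $T$ by letting $y^t$ solve $y=x^t+\gamma z(y)$, with $d^t=z(y^t)$. The solution exists because $\gamma L<1$. Monotonicity gives $|y^t-x^*|\le|x^t-x^*|$ for $t>T$, so all the sequences are bounded.

Put $u^t=y^t-x^*$ and $w^t=z(y^t)$ for $t\ge0$, and put $u^t=w^t=d^t=0$ for $t<0$. By (5.1) and the choice of $\gamma$,

$$|d^t-w^t|\le(\alpha+\eta)|d^t|\qquad\text{for all }t.\tag{5.2}$$

Let $\nu=\eta/\tau$, $h_t=e^{-\nu|t-T|}$ and $f=\gamma^{-1}A(hu)$. Lemma 3.1(ii) gives $\langle Uf,hw\rangle\le0$. With (3.3) this yields $\cos(\beta\pi/2)\|f\|_2^2\le\langle Uf,f-hw\rangle$, and hence

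$$(\alpha+4\eta)\|f\|_2\le\|f-hw\|_2.\tag{5.3}$$

Next we compare $f$ with $hd$. We have

$$\big(A(hu)-hAu\big)^t=\sum_{k\ge1}c_kr^k(h_t-h_{t-k})u^{t-k},\qquad|h_t-h_{t-k}|\le(e^{\nu k}-1)h_{t-k}.$$

Concavity of $1-e^{-s}$ gives $1-re^\nu\ge(1-\eta)(1-r)$. Therefore

$$\sum_{k\ge1}c_kr^k(e^{\nu k}-1)=(1-r)^\beta-(1-re^\nu)^\beta\le\eta(1-r)^\beta.$$

By Young's inequality and (3.3), $\|A(hu)-hAu\|_2\le\eta\gamma\|f\|_2$. So (3.5) gives

$$\|f-hd\|_2\le\eta\|f\|_2+E,\qquad\text{where }E=\frac R\gamma\Big(\sum_{t\ge0}h_t^2a_t^2\Big)^{1/2}.\tag{5.4}$$

In particular, $\|hd\|_2\le(1+\eta)\|f\|_2+E$. Combining (5.2)–(5.4) and using $\alpha+\eta\le1$, we obtain

$$(\alpha+4\eta)\|f\|_2\le(\alpha+3\eta)\|f\|_2+2E.$$

Thus $\|f\|_2\le2E/\eta$. Since $\eta\le1/4$, it follows that $\|hd\|_2\le3E/\eta$.

Let $W^2=\sum_{t\ge0}h_t^2$. As $\nu\le1/(2\tau)$ and $\nu T\ge\log\tau$, we have $h_tr^t\le\tau^{-1}e^{-\nu t}$ for $t\ge0$. Also $\sum_{t\ge0}e^{-2\nu t}\le W^2$. So (3.2) gives $E\le2R\tau^{-\beta}W/\gamma$.

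Finally, $\nu T\ge1$ implies $\sum_{t=0}^Th_t^2\ge W^2/3$. Hence

$$\min_{0\le t\le T}|d^t|\le\frac{\sqrt3\,\|hd\|_2}W\le\frac{6\sqrt3\,LR}{\eta^2\tau^\beta}\le\frac\varepsilon2.$$

By (5.1), the returned point satisfies $|z(x^t)|\le2|d^t|\le\varepsilon$. ∎

**6. A matching lower bound.** We construct a map for which each label reveals one new coordinate, the remaining coordinates being hidden in the permitted error. Under the assumptions of Theorem 2.6, put

$$a=\frac{1-\beta}2,\qquad\alpha_0=\sin\pi a=\cos\frac{\beta\pi}2<\alpha,\qquad L_0=\frac2{\cos\pi a}.$$

Index the coordinates of $R^T$ by $0,\dots,T-1$. For real $s$, let $D^s$ be the lower triangular Toeplitz matrix formed from the Taylor coefficients of $(1-\zeta)^s$. Then $D^sD^{\tilde s}=D^{s+\tilde s}$, and $\|D^s\|\le2$ for $0\le s\le1$. Define

$$B=D^{-a},\qquad J=BDB',\qquad z_0(y)=Be_0-Jy.$$

The matrix $D$ is the identity minus a shift, so $y'Dy\ge0$. Hence $z_0$ is monotone. Let $\mathbf 1$ be the vector of ones. Since $D\mathbf 1=e_0$, the zero $y^*$ of $z_0$ is given by $B'y^*=\mathbf 1$. Put $R_0=|y^*|$.

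6.1. LEMMA. (i) *$\|J\|\le L_0$, $\|J^{-1}\|\le4T$ and $R_0^2\le T^\beta/\beta$.*

(ii) *Let $0\le t<T$, and let $y_i=0$ for all $i\ge t$. Then $|z_0(y)|\ge1/R_0$, and the part of $z_0(y)$ in the coordinates $i>t$ has norm at most $\alpha_0|z_0(y)|$.*

PROOF. For finitely supported scalar sequences on the integers, let $\Delta_+^s$ and $\Delta_-^s$ be the convolutions with symbols $(1-e^{i\omega})^s$ and $(1-e^{-i\omega})^s$. The first spreads supports to the right only, and the second to the left only. For $s=\pm a$ the results are square summable, because $a<1/2$. Moreover,

$$\Delta_+^s\xi=V\Delta_-^s\xi,\tag{6.1}$$

where $V$ is a unitary convolution, depending on $s$, with a symbol $e^{i\psi(\omega)}$ satisfying $|\psi|\le\pi a$.

(i) Given $y\in R^T$, let $\xi=B'y$, extended by zero. The supports of $\Delta_+^a\xi$ and $\Delta_-^a\xi$ meet only in $\{0,\dots,T-1\}$. There these sequences equal $D^a\xi$ and $y$ respectively. By (6.1),

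$$\cos(\pi a)\,\|\Delta_+^a\xi\|_2^2\le\langle\Delta_-^a\xi,\Delta_+^a\xi\rangle\le|y|\,\|\Delta_+^a\xi\|_2.$$

So $|D^aB'y|\le|y|/\cos\pi a$. As $J=D^\beta D^aB'$, we get $\|J\|\le L_0$. Next, $\|J^{-1}\|\le\|D^a\|^2\|D^{-1}\|\le4T$.

The components of $y^*=(D^a)'\mathbf 1$ are the first $T$ Taylor coefficients of $(1-\zeta)^{a-1}$, in reverse order. The $k$th coefficient is $\prod_{i=1}^k(1-a/i)\le(k+1)^{-a}$. Hence $R_0^2\le\sum_{k=1}^Tk^{-2a}\le T^\beta/\beta$.

(ii) We have $z_0(y)=B\xi$ with $\xi=e_0-DB'y$. This vector is supported in $\{0,\dots,t\}$, and its components sum to one. Therefore $(y^*)'z_0(y)=\mathbf 1'\xi=1$, which gives $|z_0(y)|\ge1/R_0$.

Let $\phi$ be the part of $\Delta_+^{-a}\xi$ beyond $t$. It is orthogonal to $\Delta_-^{-a}\xi$. For $|\psi|\le\pi a$ we have $|e^{i\psi}-\cos\pi a|\le\sin\pi a$. So (6.1) gives

$$\|\phi\|_2^2=\big\langle(V-\cos\pi a)\Delta_-^{-a}\xi,\;\phi\big\rangle\le\alpha_0\|\Delta_+^{-a}\xi\|_2\,\|\phi\|_2.$$

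The vector $B\xi$ arises from $\Delta_+^{-a}\xi$ by deleting the coordinates $i\ge T$. This can only reduce the share of the norm that lies beyond $t$. ∎

PROOF OF THEOREM 2.6. Let $Q$ be a uniformly random $m\times T$ matrix with orthonormal columns $q_0,\dots,q_{T-1}$, and put

$$z(x)=Qz_0(Q'x)-(I-QQ')x.$$

This affine map belongs to $Z(L_0,R_0)$. Let

$$\kappa=\alpha-\alpha_0,\qquad\delta=\frac{\kappa}{6L_0\sqrt T\,(R_0^2+4T)}.$$

For $x\in R^m$ let $y=Q'x$. Let $t=t(x)$ be the least number in $\{0,\dots,T\}$ such that $|y_i|\le\delta|x|$ for all $i\ge t$. If $t=T$, put $l(x)=z(x)$. Otherwise obtain $\tilde y$ from $y$ by setting the coordinates $i\ge t$ to zero. Let $\Pi$ be the projection onto the coordinates $i\le t$, and put

$$l(x)=Q\Pi z_0(\tilde y)-x+Q\tilde y.\tag{6.2}$$

Given $x$ and $t$, this vector depends on $Q$ only through $q_0,\dots,q_t$.

We check that $l$ is an $\alpha$-labelling. Let $t(x)<T$ and $E=L_0|y-\tilde y|$, so that $E\le L_0\delta\sqrt T|x|$. Lemma 6.1 gives

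$$1/R_0\le|z_0(\tilde y)|\le|z(x)|+E,\qquad|x|\le R_0+4T|z(x)|.$$

Hence $|x|\le(R_0^2+4T)(|z(x)|+E)$. By the choice of $\delta$ we get $E\le\kappa(|z(x)|+E)/6$, and so $E\le\kappa|z(x)|/5$. In particular,

$$|z(x)|\ge\frac1{2R_0}\qquad\text{whenever }t(x)<T.\tag{6.3}$$

Also $z(x)-l(x)=Q\big[(I-\Pi)z_0(\tilde y)+(I-J)(y-\tilde y)\big]$. By Lemma 6.1(ii),

$$|z(x)-l(x)|\le\alpha_0(|z(x)|+E)+2E\le\alpha|z(x)|.$$

Now consider an algorithm. We may assume that it labels points $x^0,\dots,x^{T-2}$ and returns $x^{T-1}$. Consider also a modified run, in which the answer at $x^k$ is computed from (6.2) as if $y_i$ were zero for all $i\ge k$. In this run $x^k$ depends only on $q_0,\dots,q_{k-1}$ and the algorithm's random choices. Given these, each $q_i$ with $i\ge k$ is uniform on the unit sphere of a space of dimension at least $m-T$. Markov's inequality gives

$$\Pr\big(|q_i'x^k|>\delta|x^k|\big)\le\frac1{\delta^2(m-T)}.$$

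Suppose that $m\ge T+3T^2/\delta^2$; the right side is $O(T^5)$. With probability at least $2/3$, none of these events occurs for $k\le i<T$. In that case the modified and the true run coincide, and $t(x^{T-1})<T$. So for some fixed $Q$, the output satisfies (6.3) with probability at least $2/3$.

For general $L$ and $R$, replace $z(x)$ by $(LR/L_0R_0)\,z(R_0x/R)$, and rescale $l$ in the same way. The residual in (6.3) becomes

$$\frac{LR}{2L_0R_0^2}\ge\frac\beta{2L_0}\,LR\,T^{-\beta}.\qquad∎$$

**7. Applications and limitations.**

*Application 1.* Let $F(x_1,x_2)$ be the loss of player 1 and the gain of player 2 on $S^{n_1}\times S^{n_2}$. Suppose that $F$ is convex in $x_1$, concave in $x_2$, and has a Lipschitz gradient. Then

$$z_{1h}=x_1'\nabla_1F-\partial F/\partial x_{1h},\qquad z_{2h}=\partial F/\partial x_{2h}-x_2'\nabla_2F$$

define a monotone Lipschitz datum, which we normalize. A signed label says that one player would like to use one strategy more, or less, and that this wish is among the strongest up to a factor $\theta$. For fixed $\theta$, Theorem 2.3 finds an $\varepsilon$-equilibrium from $m^{O(\log^2(2/\varepsilon))}$ such statements. No payoff is observed, and no second derivative of $F$ is assumed to exist.

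*Application 2.* Suppose that $z:R^m\to R^m$ is $L$-Lipschitz and strongly monotone, so that $(x-y)'(z(x)-z(y))\le-\mu|x-y|^2$ for some $\mu>0$. Its zero $x^*$ satisfies $|x-x^*|\le|z(x)|/\mu$. A run of the algorithm of §5 with $\varepsilon=\mu R/2$ therefore halves a given bound $R$ on the distance to $x^*$. As in [11], we then restart at the point found. For every $\alpha<1$ and every $\beta<(2/\pi)\arccos\alpha$, each binary digit of accuracy costs

$$O\big((L/\mu)^{1/\beta}\log(2L/\mu)\big)$$

labels. Thus linear convergence does not require the relative error to shrink as the condition number grows.

*Limitations.* Theorem 2.3 uses the negative labels to bound $\|w^t\|_\infty$ in Lemma 4.1. We have not proved it for the unsigned labelling of [11], and we do not know whether its quasi-polynomial bound is optimal. Theorem 2.6 concerns unconstrained equations whose dimension grows with the number of labels. It does not exclude faster methods in a fixed dimension, or for a particular rounding rule whose errors the algorithm can exploit.
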